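# Pooling Risk-Sensitive Populations in Coordination Games: Reversed Selection, Arbitrary Long-Run Outcomes, and Interventions That Backfire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what happens to equilibrium selection when groups of risk-sensitive agents are pooled into one population. Agents use the entropic risk measure (ERM) and play a symmetric $2\times2$ coordination game whose payoff-dominant and risk-dominant equilibria differ. Two groups that each select the payoff-dominant equilibrium can select the risk-dominant one when pooled. In fact, *every* pattern occurs. Assign either equilibrium to each nonempty union of $k$ groups. Then there are risk attitudes for $k$ large groups of equal size under which each union has its assigned equilibrium as its unique stochastically stable state. This holds in every such game, both under best response with mutations (BRM) and under a class of payoff-sensitive protocols that includes logit and probit. Under BRM, the long-run share choosing each action can also be prescribed for every union, to any accuracy. Finally, under BRM, adding agents of any fixed risk attitude to a suitable population can switch the outcome back and forth any prescribed number of times.

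## I. Introduction

Stochastic stability predicts which convention a population follows when its members occasionally make mistakes [1], [2]. In a coordination game, this prediction depends on the agents' risk attitudes. Mohammadi, Gao, and Zhang [3] show that sufficiently risk-seeking ERM agents select the payoff-dominant equilibrium under BRM and logit choice. Mohammadi, Fong, and Zhang [4] study two risk attitudes under BRM. They find stable polarization, and they show how a planner can restore efficiency by modifying agents or adding new ones.

Populations are often assembled from groups that were formed separately, as when two teams merge or two fleets of autonomous agents begin to interact. Each group may already coordinate efficiently. We therefore ask: *what do the long-run outcomes of separate groups imply about the long-run outcome of their union?*

Earlier results suggest that agreement should survive pooling. In [4], efficiency requires a large enough share of the more risk-seeking type, and pooling averages this share. Newton [5] shows that an asymmetry property of individual behavioral rules, sufficient for stochastic stability, is preserved when agents with different rules are mixed. Other work studies interaction between groups with opposed preferences [6] or different conventions [7]. In social choice, preservation of a common winner under pooling is the consistency axiom [8], and Saari [9] shows that outcomes on different subsets of candidates can be arbitrary. These two works inspired the form of our question and answer.

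We show that, without restrictions on risk attitudes, the outcomes of the groups imply nothing about their union. Fix a symmetric $2\times2$ coordination game with opposing payoff and risk dominance, and fix BRM or a payoff-sensitive protocol such as logit or probit. Any two disjoint closed sets of mixing proportions can be made to select the two different equilibria in large populations (Theorem IV.3). Hence the unions of $k$ groups realize every pattern of outcomes (Corollary IV.4). The logit case is notable, because additive heterogeneity in payoffs cannot produce such reversals (Remark III.5).

Under BRM we obtain two further results. The long-run action shares of all unions, and so their welfare, can be prescribed to any accuracy (Theorem IV.5). Also, the intervention of adding risk-seeking agents can backfire arbitrarily often in a suitable host population (Theorem V.1).

## II. Preliminaries

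### A. The game and entropic risk attitudes

Action $A$ earns $a$ against $A$ and $b$ against $B$. Action $B$ earns $c$ against $A$ and $d$ against $B$. As in [4], we assume throughout that
$$a>c,\qquad d>b,\qquad a>d,\qquad d-b>a-c .$$
Thus $A$ is payoff-dominant and $B$ is risk-dominant. Writing $\wedge$ and $\vee$ for minimum and maximum, we have $b<c\wedge d\le c\vee d<a$.

An agent with risk parameter $\beta$ values a random payoff $Z$ at $\beta^{-1}\log\mathbb E e^{\beta Z}$, or at $\mathbb EZ$ if $\beta=0$. When a fraction $x$ of the population chooses $A$, her value of $A$ minus her value of $B$ is
$$g_\beta(x)=\frac1\beta\log\frac{xe^{\beta a}+(1-x)e^{\beta b}}{xe^{\beta c}+(1-x)e^{\beta d}}
=b-d+\int_{c-d}^{a-b}\frac{xe^{\beta\omega}}{1-x+xe^{\beta\omega}}\,d\omega. \tag{1}$$
The integral form also covers $\beta=0$. It shows that $g_\beta$ increases from $b-d$ to $a-c$ with positive derivative, and that for fixed $x\in(0,1)$,
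$$\lim_{\beta\to+\infty}g_\beta(x)=a-(c\vee d),\qquad \lim_{\beta\to-\infty}g_\beta(x)=b-(c\wedge d). \tag{2}$$

The zero of $g_\beta$ is the *threshold*
$$\tau(\beta)=\frac{e^{\beta d}-e^{\beta b}}{e^{\beta a}-e^{\beta c}+e^{\beta d}-e^{\beta b}},$$
extended continuously to $\beta=0$. By [3, Lemma 2], $\tau$ is a continuous decreasing bijection from $\mathbb R$ onto $(0,1)$, so we may specify an agent by her threshold. The formula gives
$$\tau(\beta)\sim e^{-\beta(a-d)}\quad(\beta\to+\infty),\qquad 1-\tau(\beta)\sim e^{\beta(c-b)}\quad(\beta\to-\infty). \tag{3}$$

### B. Groups and pooling

A *composition* is a finitely supported probability measure $\mu$ on risk parameters. The composition of a population of $N$ agents is the empirical distribution of their parameters. A state specifies every agent's action. The states $C_A$ and $C_B$ are those in which everyone chooses $A$ and everyone chooses $B$, respectively.

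Groups are *pooled* when their members are matched uniformly across the union. Let $\Delta_k$ be the probability simplex in $\mathbb R^k$. Pooling compositions $\mu_1,\dots,\mu_k$ in proportions $p\in\Delta_k$ gives $\mu_p=\sum_ip_i\mu_i$. For nonempty $S\subseteq\{1,\dots,k\}$, let $p_S$ be uniform on $S$.

**Definition II.1 (Bistability).** A composition $\mu$ is *bistable* if, for some $\theta\in(0,1)$,
$$\mu\{\tau<x\}<x\ \text{ for }0<x\le\theta,\qquad \mu\{\tau>x\}<1-x\ \text{ for }\theta\le x<1 .$$

As shown below, a bistable population has no strict equilibrium other than $C_A$ and $C_B$.

### C. Motivating example: Two efficient groups with an inefficient union

Take $(a,b,c,d)=(4,0,3,2)$, the game used in [4], under BRM. Then $\tau(0)=2/3$, $\tau(0.3)\approx0.4886$, and $\tau(0.6)\approx0.3181$.

Group I has 66 agents with $\beta=0$ and 34 with $\beta=0.6$. Its thresholds, multiplied by $N=100$ and rounded down, are $K_L=66$ and $K_H=31$. By [4, Corollary V.1], a population with $n$ agents of the lower threshold uniquely selects $C_A$ exactly when $n>2K_L+1-N$ and $K_H+1<\max\{N-K_L,n-K_H\}$. Both conditions hold with $n=34$.

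Group II has 300 agents with $\beta=0.3$. It needs 147 mistakes to move from $C_B$ to $C_A$ and 154 to move back, so it also selects $C_A$.

The union has 400 agents and is bistable with $\theta=\tau(0.3)$. Propositions III.2 and III.4 below give
$$\lceil400\,\tau(0.3)-34\rceil=162\qquad\text{and}\qquad\lceil400\,(1-\tau(0.3))-66\rceil=139$$
as the numbers of mistakes needed to reach $C_A$ and to return. The union therefore uniquely selects $C_B$, and every agent's long-run payoff falls from 4 to 2.

## III. Learning Dynamics with Heterogeneous Risk Attitudes

### A. Revision protocols

In each period, a uniformly chosen agent considers switching her action. Let $z=\pm g_\beta(x)$ be the value she would lose by switching, where the current fraction $x$ counts all $N$ agents. She switches with probability $\sigma^\varepsilon(z)\in(0,1)$. Following [10] and [3], we describe the protocol by its cost function
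$$\Upsilon(z)=\lim_{\varepsilon\to0}\frac{\log\sigma^\varepsilon(z)}{\log\varepsilon}.$$
Under BRM, $\sigma^\varepsilon(z)$ equals $\varepsilon$, $1/2$, or $1-\varepsilon$ when $z$ is positive, zero, or negative. Thus $\Upsilon(z)=\mathbf 1\{z>0\}$.

**Definition III.1 (Payoff-sensitive protocols).** A protocol is *payoff-sensitive* if $\Upsilon$ is continuous, vanishes on $(-\infty,0]$, is $C^2$ with positive derivative on $(0,\infty)$, and satisfies $\Upsilon(z)\ge z^{\nu_0}$ for some $\nu_0>0$ and all small $z>0$.

Logit choice [11], with $\Upsilon(z)=z_+$, and probit choice [12], with $\Upsilon(z)=z_+^2/2$, are payoff-sensitive. We consider only BRM and payoff-sensitive protocols.

The chain has a unique stationary distribution $\pi^\varepsilon$. A state is *stochastically stable* if its limiting probability as $\varepsilon\to0$ is positive, and *uniquely* so if that limit is one.

A switch with loss $z$ has *resistance* $\Upsilon(z)$. Let $r(s,s')$ be the least total resistance of a path from $s$ to $s'$. Let $\gamma_s$ be the least total resistance of a spanning tree directed toward $s$. The Markov chain tree formula [13, Ch. 6] gives $\log\pi^\varepsilon(s)/\log\varepsilon\to\gamma_s-\min\gamma$. Hence a unique minimizer of $\gamma$ is uniquely stochastically stable.

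### B. Minimum resistances as scheduling problems

When a fraction $x$ has already adopted an action, the resistance for an agent to join them is
$$f^A_\beta(x)=\Upsilon(-g_\beta(x))\qquad\text{or}\qquad f^B_\beta(x)=\Upsilon(g_\beta(1-x)).$$
Both functions are nonincreasing. Their values at zero are $\bar f^A=\Upsilon(d-b)$ and $\bar f^B=\Upsilon(a-c)\le\bar f^A$, for every $\beta$.

A *schedule* for $\mu$ is a measurable map $\alpha:[0,1]\to\mathbb R$ that carries Lebesgue measure to $\mu$. It assigns each *slot* $x$ to a risk parameter. For $X\in\{A,B\}$, define
$$R^X(\mu)=\inf_\alpha\int_0^1f^X_{\alpha(x)}(x)\,dx,\qquad G(\mu)=R^B(\mu)-R^A(\mu).$$
We call $G$ the *selection gap*.

**Proposition III.2 (Minimum resistances).** In a population of size $N$ and composition $\mu$,
$$NR^A(\mu)\le r(C_B,C_A)\le NR^A(\mu)+\bar f^A .$$
The same bounds hold with $A$ and $B$ exchanged.

*Proof.* Given a path from $C_B$ to $C_A$, order the agents by their first switches to $A$, as in [14, Lemma 1]. When the $j$th agent first switches, at most $j-1$ agents play $A$. Her resistance is therefore at least $f^A_\beta((j-1)/N)$, where $\beta$ is her parameter. Giving her the slots $[(j-1)/N,j/N)$ produces a schedule and proves the lower bound.

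Conversely, take a schedule of cost $C$. Share the slots of each parameter equally among the agents who have it. This gives a fractional assignment of agents to the $N$ intervals above, described by a doubly stochastic matrix. Birkhoff's theorem and monotonicity give an ordering with $\sum_{j=1}^Nf^A_{\beta_{(j)}}(j/N)\le NC$. Let the last agent switch first, followed by the others in order. This path has resistance at most $NC+\bar f^A$. ∎

### C. Stochastic stability in bistable populations

**Proposition III.3 (Selection by the gap).** Suppose $\mu$ is bistable and $N|G(\mu)|>\bar f^A$. The uniquely stochastically stable state is $C_A$ if $G(\mu)>0$, and $C_B$ if $G(\mu)<0$.

*Proof.* If $0<x\le\theta$, some agent playing $A$ has threshold at least $x$ and can switch at zero resistance. The symmetric statement holds for $\theta\le x<1$. Thus every state has a zero-resistance path to $C_A$ or $C_B$.

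Suppose $G(\mu)>0$; the other case is symmetric. Proposition III.2 gives $r(C_B,C_A)<r(C_A,C_B)$. The zero-resistance transitions, together with an optimal path from $C_B$ to $C_A$, contain a spanning tree directed toward $C_A$. Hence $\gamma_{C_A}\le r(C_B,C_A)$.

Take an optimal tree directed toward $s\ne C_A$. Its paths from $C_A$ and $C_B$ first meet at some state $s'$, so
$$\gamma_s\ge r(C_A,s')+r(C_B,s')+r(s',s).$$
If $r(s',C_B)=0$, the first term is at least $r(C_A,C_B)$. Otherwise $r(s',C_A)=0$. The second term is then at least $r(C_B,C_A)$, and the other two sum to at least $r(C_A,s)>0$. In both cases, $\gamma_s>\gamma_{C_A}$. ∎

Under BRM, the scheduling problem has a known solution. It is the minimum control set formula of [14, Proposition 3], and its two-type case appears in [4, Proposition III.4].

**Proposition III.4 (BRM).** Under BRM,
$$R^A(\mu)=\max_{0\le x\le1}\big(x-\mu\{\tau<x\}\big),\qquad R^B(\mu)=\max_{0\le x\le1}\big(x-\mu\{1-\tau<x\}\big).$$

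*Proof.* Let $m$ be the first maximum. A slot below $x$ costs one unless it is given to an agent with $\tau<x$, so $R^A\ge m$. Now schedule the mass $m$ with the highest thresholds first, and the rest in increasing order of threshold. An agent among the rest with threshold $t$ receives a slot at least $m+\mu\{\tau<t\}\ge t$ and costs nothing. Thus $R^A\le m$. The second formula is symmetric. ∎

**Remark III.5 (Two settings without reversals).** Under BRM with thresholds $\tau_1<\tau_2$ and a share $p$ of the first type,
$$G=\max\{1-\tau_2,\,p-\tau_1\}-\max\{\tau_1,\,\tau_2-p\}.$$
This is monotone in $p$, so pooling cannot reverse a common sign of $G$. Such a reversal needs three risk attitudes, as in Section II-C.

Next, suppose the payoff differences were additive, of the form $g(x)+\theta_i$. Under logit, $\Upsilon(z)-\Upsilon(-z)=z$. Comparing each schedule with its reversal gives $G=\int_0^1g+\bar\theta$, where $\bar\theta$ is the mean of the $\theta_i$. This is affine in the composition, so again there is no reversal.

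## IV. Stochastic Stability of Pooled Populations

We construct groups in which most agents share one parameter, and a few *leaders* adopt $A$ or $B$ more readily. Leaders compete for the same slots. The resulting congestion lets each of $R^A$ and $R^B$ encode a maximum of affine functions of $p$. Their difference can then have an arbitrary sign pattern.

### A. Encoding a pattern in the weights

For $y,p\in\Delta_k$, let
$$\ell_y(p)=\tfrac13\big(2+|p|^2-|p-y|^2\big)=\tfrac13\big(2+2\,y\cdot p-|y|^2\big). \tag{4}$$
This function is affine in $p$ and takes values in $[1/3,1]$.

**Proposition IV.1 (Separation).** Let $\mathcal K_A,\mathcal K_B\subseteq\Delta_k$ be disjoint and closed. There are $\xi>0$ and affine functions $\ell^X_1,\dots,\ell^X_n:\Delta_k\to[0,1]$, with $\ell_1^X=0$, whose maxima $\Phi^X=\max_j\ell_j^X$ satisfy
$$\Phi^B-\Phi^A\ge\xi\ \text{ on }\mathcal K_A,\qquad \Phi^B-\Phi^A\le-\xi\ \text{ on }\mathcal K_B .$$

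*Proof.* If either set is empty, use constants. Otherwise, let $D>0$ be the distance between the sets, and choose finite $D/2$-nets $Y_X\subseteq\mathcal K_X$. Put $\Phi^B=\max_{y\in Y_A}\ell_y$ and $\Phi^A=\max_{y\in Y_B}\ell_y$. Then
$$\Phi^B(p)-\Phi^A(p)=\tfrac13\big(\operatorname{dist}(p,Y_B)^2-\operatorname{dist}(p,Y_A)^2\big),$$
so $\xi=D^2/4$ works. Pad both lists with zero functions. ∎

Given $\delta>0$ with $n\delta\le1/8$, set $\ell^X_{n+1}=0$ and define
$$m_j^X(p)=\delta\big(1+\ell_j^X(p)-\ell_{j+1}^X(p)\big),\qquad 1\le j\le n.$$
These weights are nonnegative and affine in $p$. They satisfy
$$\sum_{i=j}^nm_i^X=(n+1-j)\delta+\delta\ell_j^X,\qquad\text{and in particular}\qquad\sum_{i=1}^nm_i^X=n\delta. \tag{5}$$

### B. Leaders under payoff-sensitive protocols

Fix a payoff-sensitive protocol and a compact interval $J$. Put $t_j=2-(n+1-j)\delta$ for $1\le j\le n+1$. For small $\eta>0$, define the parameters of the *$A$-leaders* and *$B$-leaders* by
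$$\tau(\beta_j^A)=\eta t_j,\qquad \tau(\beta_j^B)=1-\eta t_j .$$
Choose $\beta_0\in J$ and $L^A,L^B\in[0,1/2]$, and write $m^X_{n+1}=L^X$. Let $\mu$ put mass $\eta m_j^X$ at each $\beta_j^X$ and the remaining mass at $\beta_0$.

The leaders of each kind have total mass below $\eta$, and their thresholds lie in $(\eta,1-\eta)$. So $\mu$ is bistable with $\theta=\tau(\beta_0)$.

For $X\in\{A,B\}$, let $Y$ denote the other action, and define
$$\kappa^X=-\partial_xf^X_{\beta_0}(0)>0,\qquad \psi_j^X=\max_{0\le x\le 1}\big[f^X_{\beta_0}(x)-f^X_{\beta_j^Y}(x)\big].$$
Both are continuous in $\beta_0$.

A *placement* for $X$ is a family of disjoint measurable sets $E_j\subseteq[t_j,\infty)$ with $|E_j|=m_j^X$, for $1\le j\le n+1$. Let $T^X$ be the infimum of $\sum_j\int_{E_j}u\,du$ over placements.

**Proposition IV.2 (Congestion among leaders).** Fix $n$ and $\delta$. As $\eta\to0$, uniformly in $p$, $\beta_0$, $L^A$, and $L^B$,
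$$\psi_j^A\to\bar f^A-\Upsilon\big((c\wedge d)-b\big),\qquad \psi_j^B\to\bar f^B-\Upsilon\big(a-(c\vee d)\big), \tag{6}$$
$$R^X(\mu)=\int_0^1f^X_{\beta_0}-\eta\sum_{j=1}^{n+1}\big(\bar f^Xm_j^X+\psi_j^Xm_j^Y\big)+\eta^2\kappa^XT^X+o(\eta^2). \tag{7}$$
Moreover,
$$\Big|T^X-2(n\delta+L^X)-\tfrac12(L^X)^2-L^X\delta\,\Phi^X(p)\Big|\le\tfrac12n^2\delta^2. \tag{8}$$

*Proof.* Replacing $(a,b,c,d,\beta)$ by $(-b,-a,-d,-c,-\beta)$ exchanges $f^A$ and $f^B$. It preserves $b<c\wedge d\le c\vee d<a$, which is the only property of the payoffs used here. We may therefore take $X=A$. We drop this superscript from $f,\bar f,\kappa,\psi,T,L,\Phi$, and $\ell$.

Giving slot $x$ to a leader with parameter $\beta$ yields the *saving* $f_{\beta_0}(x)-f_\beta(x)$. Thus $R^A$ equals $\int f_{\beta_0}$ minus the supremum of the total saving.

*Step 1: $A$-leaders.* Write the saving of type $j$ at slot $\eta u$ as $\bar f-\lambda_j(u)$, where the *shortfall* is
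$$\lambda_j(u)=\bar f-f_{\beta_0}(\eta u)+f_{\beta_j^A}(\eta u).$$
For $t_j\le u\le4$, the last term vanishes and $\lambda_j(u)=\eta\kappa u+o(\eta)$. In computing $T$, we may restrict placements to $[0,3]$, since mass beyond 3 can be moved to unoccupied points of $[2,3]$. Hence the $A$-leaders can be given slots in $[0,3\eta]$ with total shortfall at most $\eta^2\kappa T+o(\eta^2)$.

For the reverse bound, fix $\zeta\in(0,1)$ and let $\beta=\beta_j^A$. By (3), $\eta t_je^{\beta(a-d)}\to1$. Dividing the numerator and denominator in (1) by $e^{\beta d}$ gives
$$\beta\,g_\beta\big(\eta(t_j-\zeta)\big)\to\log\frac{t_j-\zeta}{t_j}<0 .$$
Since $\beta=O(\log(1/\eta))$ and $\Upsilon(z)\ge z^{\nu_0}$ near zero, we get $f_\beta(\eta(t_j-\zeta))/\eta\to\infty$. By monotonicity, for small $\eta$,
$$\lambda_j(u)\ge\eta\kappa\big(\min\{u,4\}-\zeta\big)\ \text{ for all }u,\qquad \lambda_j(u)\ge4\eta\kappa\ \text{ for }u\le t_j-\zeta .$$

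Take any allocation of slots to the $A$-leaders, in the coordinate $u$. Move all mass of type $j$ with $u>4$ or $u<t_j-\zeta$ to points of $[3,4]$ not used by $A$-leaders. There is room because their total mass is below one. Then shift everything right by $\zeta$. The result is a placement in which mass originally at $u$ has position at most $\lambda_j(u)/(\eta\kappa)+2\zeta$. The original total shortfall is therefore at least $\eta^2\kappa(T-2\zeta)$.

As $\zeta$ is arbitrary, the least total shortfall is $\eta^2\kappa T+o(\eta^2)$.

*Step 2: $B$-leaders.* Let $\beta=\beta_j^B$ and $V(x)=f_{\beta_0}(x)-f_\beta(x)$. We prove (6) and find an interval $I_j\subseteq[3\eta,1]$ of length $\eta$ on which $V=\psi_j-o(\eta)$.

If $c\ge d$, the integral in (1) runs over $\omega\ge0$, so $g_\beta$ is nondecreasing in $\beta$. Thus $V\le0$, with equality on $[1-\eta,1]$. We have $\psi_j=0$ and take $I_j=[1-\eta,1]$.

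Suppose $c<d$, and let $\bar x=\max_J\tau<1$. For $x\ge\bar x$, we have $V(x)\le0$. For $x\le\bar x$, we have $f_\beta(x)\ge f_\beta(\bar x)$. By (2), $f_\beta(x)\to\Upsilon(c-b)$ at each fixed $x\in(0,1)$, including $\bar x$. Also, $f_{\beta_0}(x)\to\bar f$ uniformly on $J$ as $x\to0$, while $\max_{\beta_0\in J}f_{\beta_0}(x)<\bar f$ for $x>0$. It follows that
$$\psi_j\to\bar f-\Upsilon(c-b)>0,$$
and that every maximizer $x^*$ of $V$ tends to zero, uniformly on $J$.

By (3), $|\beta|\sim\log(1/\eta)/(c-b)$. At $x=\eta^{1/3}$, the integrand in (1) therefore tends almost everywhere to $\mathbf 1\{\omega<-(c-b)/3\}$. Hence
$$-g_\beta(\eta^{1/3})\to\min\{d-b,\tfrac43(c-b)\}>c-b .$$
On $[0,\eta^{1/3}]$ we thus have $V\le\bar f-f_\beta(\eta^{1/3})<\psi_j$ for small $\eta$. So $x^*>\eta^{1/3}$ and $V'(x^*)=0$.

Take $I_j=[x^*,x^*+\eta]$. On this interval, $-g_\beta$ and $-g_{\beta_0}$ stay in a fixed compact subset of $(0,\infty)$. The integrand in (1) is the logistic function evaluated at $\log\frac{x}{1-x}+\beta\omega$. Its first two derivatives in $x$ are thus $O(1/x)$ and $O(1/x^2)$, uniformly in $\beta$. Consequently, $V''=O(\eta^{-2/3})$ and $V=\psi_j-O(\eta^{4/3})$ on $I_j$.

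*Step 3: Combining the leaders.* Step 1 and the definition of $\psi_j$ bound the total saving from above. To attain the bound up to $o(\eta^2)$, place the $A$-leaders in $[0,3\eta]$. Then place each type of $B$-leader, in turn, in unoccupied slots of $I_j$. There is room because their total mass is below $\eta$. This proves (7).

*Step 4: The value of $T$.* By (5), types $j,\dots,n+1$ have total mass $(2-t_j)+\delta\ell_j+L$, all placed in $[t_j,\infty)$. So every placement has mass at least $L+\delta\Phi$ in $[2,\infty)$. It has none below $2-n\delta$. Therefore
$$T-2(n\delta+L)\ge\tfrac12(L+\delta\Phi)^2-\tfrac12n^2\delta^2 .$$
Conversely, place the types in consecutive intervals starting at $2-n\delta+\delta\Phi$. Type $j$ starts at $t_j+\delta(\Phi-\ell_j)\ge t_j$, and the last interval ends at $2+L+\delta\Phi$. Thus $T-2(n\delta+L)\le\frac12(L+\delta\Phi)^2$. Since $0\le\Phi\le1$, (8) follows. ∎

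### C. Every pattern of selection occurs

The pattern enters (7) at order $\eta^2$. It remains to remove the larger terms simultaneously for all mixing proportions.

**Theorem IV.3 (Arbitrary selection regions).** Fix a game as in Section II-A, and fix BRM or a payoff-sensitive protocol. Let $\mathcal K_A,\mathcal K_B$ be disjoint closed subsets of $\Delta_k$. There are compositions $\mu_1,\dots,\mu_k$ with rational weights, and an integer $N_0$, such that:

1. every mixture $\mu_p$ is bistable;
2. for $X\in\{A,B\}$ and $p\in\mathcal K_X$, the state $C_X$ is uniquely stochastically stable in every population of size $N\ge N_0$ with composition $\mu_p$.

Under BRM, all risk parameters can be chosen arbitrarily close to $\tau^{-1}(1/2)$.

*Proof.* Take $\Phi^A$, $\Phi^B$, and $\xi$ from Proposition IV.1. We construct bistable compositions $\mu_p$, affine in $p$, with $G(\mu_p)$ positive on $\mathcal K_A$, negative on $\mathcal K_B$, and bounded away from zero on both.

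*BRM.* For $1\le j\le n$, put mass $m_j^A(p)$ at threshold $\frac12-(n+1-j)\delta$ and mass $m_j^B(p)$ at threshold $\frac12+(n+1-j)\delta$. Put the rest at $1/2$. Since $n\delta\le1/8$, the composition is bistable with $\theta=1/2$.

By (5), the value of $x-\mu_p\{\tau<x\}$ at the $j$th threshold below $1/2$ is $\frac12-n\delta+\delta\ell_j^A(p)$. At $x=1/2$ it is $\frac12-n\delta$, and for $x>1/2$ it is at most $n\delta$. Proposition III.4 and symmetry give
$$R^X(\mu_p)=\tfrac12-n\delta+\delta\Phi^X(p),\qquad G(\mu_p)=\delta\big(\Phi^B(p)-\Phi^A(p)\big).$$
This has the required signs, and $\delta$ can be arbitrarily small.

*Payoff-sensitive protocols.* Let $H(\beta)=\int_0^1(f^B_\beta-f^A_\beta)$ be the gap of a homogeneous population. By (2) and bounded convergence, $H$ is negative for very negative $\beta$ and positive for large $\beta$. Choose $J$ so that $H$ has opposite strict signs at its endpoints. Set
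$$\kappa_0=\tfrac14\min_{X,\,\beta_0\in J}\kappa^X,\qquad\bar\kappa=\max_{X,\,\beta_0\in J}\kappa^X,$$
and fix $\delta$ with $n\delta\le1/8$ and $\bar\kappa n^2\delta<\kappa_0\xi/2$.

Write $v_j^X=\bar f^X-\psi_j^Y$. By (7),
$$G=H(\beta_0)+\eta\sum_{j=1}^{n+1}\big(v_j^Am_j^A-v_j^Bm_j^B\big)+\eta^2\big(\kappa^BT^B-\kappa^AT^A\big)+o(\eta^2). \tag{9}$$
By (6), each $v_j^X$ converges uniformly on $J$ to a constant $v^X$ that does not depend on $j$. Moreover,
$$v^A=\bar f^A-\bar f^B+\Upsilon\big(a-(c\vee d)\big)>0 .$$

Choose $L^B=\kappa_0/\kappa^B$ and $L^A=\kappa_0/\kappa^A+e(p)$, where
$$e(p)=\frac1{v^A_{n+1}}\sum_{j=1}^n\Big[(v_j^B-v^B)\,m_j^B(p)-(v_j^A-v^A)\,m_j^A(p)\Big].$$
The correction $e$ is affine in $p$ and tends to zero uniformly as $\eta\to0$. Hence $L^A,L^B\in[0,1/2]$ for small $\eta$, and the resulting composition $\mu_p$ is affine in $p$. By (5), the sum in (9) now equals
$$n\delta\,(v^A-v^B)+\kappa_0\left(\frac{v^A_{n+1}}{\kappa^A}-\frac{v^B_{n+1}}{\kappa^B}\right),$$
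which does not depend on $p$.

Substituting (8) into (9) gives
$$G(\mu_p)=H_\eta(\beta_0)+\eta^2\Big[\kappa_0\delta\big(\Phi^B(p)-\Phi^A(p)\big)+E\Big],\qquad|E|\le\bar\kappa n^2\delta^2+o(1),$$
uniformly in $p$ and $\beta_0$. Here $H_\eta$ is continuous, does not depend on $p$, and converges to $H$ uniformly on $J$. For small $\eta$, the intermediate value theorem gives $\beta_0\in J$ with $H_\eta(\beta_0)=0$. With this choice and $\eta$ small enough,
$$G(\mu_p)\ge\tfrac14\eta^2\kappa_0\delta\xi\ \text{ on }\mathcal K_A,\qquad G(\mu_p)\le-\tfrac14\eta^2\kappa_0\delta\xi\ \text{ on }\mathcal K_B .$$

*Finite populations.* In either construction, let $\mu_i$ be the composition at the $i$th vertex of $\Delta_k$. Perturb its weights slightly, on the same support, to make them rational. Reassigning mass $m$ changes each $R^X$ by at most $m\bar f^A$, so the gaps keep their signs and stay bounded away from zero. Bistability also persists, since the leaders' total mass remains below the distance of their thresholds from 0 and 1. Proposition III.3 now gives $N_0$. ∎

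**Corollary IV.4 (Arbitrary outcomes of unions).** Fix the game and protocol as in Theorem IV.3. Assign an action $w(S)\in\{A,B\}$ to each nonempty $S\subseteq\{1,\dots,k\}$. There are $k$ groups of a common, arbitrarily large size such that $C_{w(S)}$ is uniquely stochastically stable in the union of the groups in $S$, for every $S$.

*Proof.* Take $\mathcal K_X=\{p_S:w(S)=X\}$. Let the group size be a large multiple of the denominators of all the weights. ∎

For example, every proper subcollection of the groups can be efficient while the whole population is inefficient. The reverse can also happen. No information about the outcomes of the other unions determines the outcome of a given one.

### D. Polarization and welfare

Without bistability, the population can remain divided between the two actions, as in the polarized states of [4]. Under BRM, the extent of this division is also unrestricted.

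**Theorem IV.5 (Arbitrary long-run shares).** Consider BRM. Fix $\zeta>0$ and a target $x_S\in[0,1]$ for each nonempty $S\subseteq\{1,\dots,k\}$. For every sufficiently large $M$, there are $k$ groups of size $M$ with the following property. In every stochastically stable state of each union $S$, the fraction choosing $A$ is within $\zeta$ of $x_S$.

*Proof.* After moving the targets by less than $\zeta/2$, choose $h<\zeta/2$ so that the intervals $[x_S-2h,x_S+2h]$ are disjoint and lie in $(0,1)$. Let $\phi_S$ linearly interpolate the values $0,1,-1,0$ at $x_S-2h$, $x_S-h$, $x_S+h$, and $x_S+2h$, and vanish elsewhere. Using (4), define
$$F_p(x)=x+\frac h2\sum_S\ell_{p_S}(p)\,\phi_S(x).$$
This is a continuous, strictly increasing distribution function on $[0,1]$, and it is affine in $p$. Give group $i$ the thresholds $F_{p_{\{i\}}}^{-1}((j-\frac12)/M)$ for $1\le j\le M$.

Fix $S$ and put $N=|S|M$. In this union, the number of thresholds below $x$ is within $k$ of $NF_{p_S}(x)$. Let
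$$Z=\frac h2\,\ell_{p_S}(p_S),\qquad Z'=\frac h2\max_{S'\ne S}\ell_{p_{S'}}(p_S),$$
with $Z'=0$ if $k=1$. By (4), $Z'<Z\le h/2$. For $y=x_S-h$, we have
$$F_{p_S}(y)=y+Z,\qquad t-F_{p_S}(t)\le Z'\quad\text{for }t\le y .$$

We use Ellison's radius–coradius theorem [15, Theorem 1]. Let $\Omega$ be a union of recurrent classes of the zero-noise chain, and let its basin be the set of states from which that chain reaches $\Omega$ almost surely. Suppose the least resistance of a path from $\Omega$ out of its basin exceeds $\max_s\min_{s'\in\Omega}r(s,s')$. Then $\Omega$ contains all stochastically stable states.

Let $Q$ be the set of agents with threshold below $y$. Let $\Omega$ consist of the recurrent classes in which all members of $Q$ play $A$. Whenever at least $Ny$ members of $Q$ play $A$, all members of $Q$ strictly prefer $A$, and the state lies in the basin of $\Omega$. Leaving the basin thus takes at least $|Q|-Ny\ge NZ-k$ mistakes.

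From any state, first have $m=\lceil NZ'+k\rceil$ agents outside $Q$ play $A$. For large $M$ there are enough such agents, because $1-y>3h$. Then let the members of $Q$ revise in increasing order of threshold. When a member with threshold $t$ revises, at least $m+NF_{p_S}(t)-k\ge Nt$ agents play $A$, so she can adopt $A$ at zero resistance. Hence $\Omega$ is reached with at most $m$ mistakes.

For large $M$, we have $m<NZ-k$. Every stochastically stable state therefore has $x\ge x_S-h$. The symmetric argument gives $x\le x_S+h$. ∎

Welfare, measured as in [4], is the continuous function $W(x)=ax^2+(b+c)x(1-x)+d(1-x)^2$. The long-run welfare of each union can therefore be placed independently, and to any accuracy, anywhere in the range of $W$.

## V. Interventions in Heterogeneous Populations

### A. Choosing who interacts

Corollary IV.4 identifies an intervention that changes neither payoffs nor risk attitudes. With four suitably chosen groups, the pools $\{1,2\}$ and $\{3,4\}$ both select $C_A$. The pools $\{1,3\}$ and $\{2,4\}$, and the full population, all select $C_B$. A planner who controls only the division into two equal pools then decides whether everyone earns $a$ or $d$.

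### B. Modifying agents versus adding agents

Under BRM, raising risk parameters never lowers $\pi^\varepsilon(C_A)$. The probability that a revising agent chooses $A$ is nondecreasing in both $x$ and $\beta$. Running the original and modified chains with the same revising agents and the same uniform random variables therefore keeps every original $A$-player at $A$ in the modified chain.

In [4], adding risk-seeking agents to a homogeneous population also achieves efficiency, although it takes more agents. With a heterogeneous host population, the two interventions differ qualitatively.

**Theorem V.1 (Arbitrary response to added agents).** Consider BRM. Let $\nu$ be a composition with rational weights, for example a single arbitrarily risk-seeking type. Let $w_0,\dots,w_K\in\{A,B\}$. There are arbitrarily large host populations, and corresponding batches of composition $\nu$, such that $C_{w_i}$ is uniquely stochastically stable after $i$ identical batches are added, for every $0\le i\le K$.

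*Proof.* Choose $n>K+3$ so large that, with $h=1/(2n)$, all thresholds of $\nu$ lie in $[(K+3)h,\,1-(K+3)h]$. Put $\rho=h/(K+2)^2$, so that $K\rho\le h/8$. For $0\le l\le K$, let $\epsilon_l^X=-1/8$ if $w_l=X$, and $\epsilon_l^X=1/8$ otherwise. Define
$$d_2^X=2h,\qquad d^X_{l+3}=h\Big(2+\rho\big(1-\tfrac12l^2+\epsilon_l^X\big)\Big),\qquad d_j^X=\tfrac32h\quad(K+3<j\le n).$$
All these numbers lie in $[\frac32h,\frac52h]$.

For $2\le j<n$, let the host composition $\mu$ put mass $h+d_j^A-d_{j+1}^A$ at threshold $jh$, and mass $h+d_j^B-d_{j+1}^B$ at threshold $1-jh$. These masses are nonnegative and sum to $1-3h$. Put the remaining mass at $1/2$. Then $jh-\mu\{\tau<jh\}=d_j^A$ for $2\le j\le n$.

Adding $i$ batches of relative size $\rho$ gives the composition $\mu^{(i)}=(\mu+i\rho\nu)/(1+i\rho)$. Write
$$D_i(x)=(1+i\rho)\big(x-\mu^{(i)}\{\tau<x\}\big)=x-\mu\{\tau<x\}+i\rho\big(x-\nu\{\tau<x\}\big).$$
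For $0<x\le2h$, we have $D_i(x)=(1+i\rho)x>0$. For $2h<x\le1/2$, we have $D_i(x)\ge h/2-K\rho>0$. Together with the symmetric bounds, this shows that $\mu^{(i)}$ is bistable with $\theta=1/2$. In particular, $D_i\le0$ above $1/2$.

For $(K+3)h<x\le1/2$, we have $D_i(x)\le\frac32h+K\rho<2h$. On $[0,(K+3)h]$, the maximum of $D_i$ is attained at some $jh$ with $j\ge2$. The values there are $D_i(2h)=h(2+2i\rho)$ and
$$D_i\big((l+3)h\big)=h\Big(2+\rho\big(1+3i+\tfrac12i^2-\tfrac12(l-i)^2+\epsilon_l^A\big)\Big).$$
The largest is the one with $l=i$. Proposition III.4 and the same calculation for $B$ give
$$G(\mu^{(i)})=\frac{h\rho\,(\epsilon_i^B-\epsilon_i^A)}{1+i\rho}.$$
This is positive if $w_i=A$ and negative if $w_i=B$. Choose a large host size $N$ for which $N\mu$ and $N\rho\nu$ have integer weights, and apply Proposition III.3. ∎

The host depends on $\nu$ and contains agents more extreme than the newcomers in both directions. Thus no fixed level of risk seeking makes newcomers safe to add to every efficient population.

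## VI. Concluding Remarks

We showed that efficient selection need not survive the pooling of risk-sensitive groups. In symmetric $2\times2$ coordination games with opposing payoff and risk dominance, every pattern of selection across unions occurs under BRM and under payoff-sensitive protocols. Under BRM, long-run shares and the response to added agents are also unrestricted. A planner who combines groups therefore needs more information than the conventions those groups select.

Our theorems are existence results for vanishing noise in large finite populations. The constructions can use many risk attitudes and have small selection gaps. For payoff-sensitive protocols, they also use extreme attitudes. We do not determine which patterns remain possible under logit or probit with bounded risk parameters, or how often reversals occur for empirical distributions of risk attitudes.

## VII. AI Disclosure

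An AI system developed the results and wrote this manuscript.

## References

[1] M. Kandori, G. J. Mailath, and R. Rob, "Learning, mutation, and long run equilibria in games," *Econometrica*, vol. 61, pp. 29–56, 1993.

[2] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, pp. 57–84, 1993.

[3] S. Mohammadi, X. Gao, and K. Zhang, "Entropic risk-sensitive evolutionary learning and equilibrium selection in coordination games," arXiv:2609.08677, 2026.

[4] S. Mohammadi, Y. Fong, and K. Zhang, "Heterogeneous risk-sensitive evolutionary learning in coordination games: Polarization, welfare loss, and intervention for efficiency," arXiv:2611.31568, 2026.

[5] J. Newton, "Conventions under heterogeneous behavioural rules," *Review of Economic Studies*, vol. 88, pp. 2094–2118, 2021.

[6] P. R. Neary, "Competing conventions," *Games and Economic Behavior*, vol. 76, pp. 301–328, 2012.

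[7] S. Goyal and M. C. W. Janssen, "Non-exclusive conventions and social coordination," *Journal of Economic Theory*, vol. 77, pp. 34–57, 1997.

[8] H. P. Young, "Social choice scoring functions," *SIAM Journal on Applied Mathematics*, vol. 28, pp. 824–838, 1975.

[9] D. G. Saari, "A dictionary for voting paradoxes," *Journal of Economic Theory*, vol. 48, pp. 443–475, 1989.

[10] W. H. Sandholm, "Orders of limits for stationary distributions, stochastic dominance, and stochastic stability," *Theoretical Economics*, vol. 5, pp. 1–26, 2010.

[11] L. E. Blume, "The statistical mechanics of strategic interaction," *Games and Economic Behavior*, vol. 5, pp. 387–424, 1993.

[12] D. P. Myatt and C. Wallace, "A multinomial probit model of stochastic evolution," *Journal of Economic Theory*, vol. 113, pp. 286–301, 2003.

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 2nd ed. Springer, 1998.

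[14] G. Como, S. Durand, and F. Fagnani, "Optimal targeting in super-modular games," arXiv:2009.09946, 2020.

[15] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Review of Economic Studies*, vol. 67, pp. 17–45, 2000.
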